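\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Efficient Distributed Sampling of Random Walk Destinations\\ without Stitching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of sampling, exactly, the destination of a random walk of length $\ell$ in a simple, connected, undirected $n$-node network with $O(\log n)$-bit messages. Das Sarma, Nanongkai, Pandurangan and Tetali (PODC 2010) proved that $\tilde O(\sqrt{\ell D})$ rounds suffice with probability at least $1-2/n$, where $D$ is the diameter. We give a short proof of this bound by a different algorithm, which generates no walks. Each node repeatedly reflects the numbers it receives about their mean and sends them back. By an identity of Carne, a weighted average of what a node receives is its probability of being the destination, and one draw along a tree then gives the sample. The analysis uses two elementary identities and the tail bound for fair coin tosses. It also gives a better bound: with the same probability, $O(\sqrt{\ell\log n})$ rounds suffice if the source knows $n$, and $O(\min\{\ell,D\})$ more if it does not. Like the original theorem, the result concerns the destination of the walk and not its whole trajectory.
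\end{abstract}

\section{Introduction}

Many network algorithms use a random walk to pick a node, and need only the node at which the walk stops. Forwarding a token finds this node in as many rounds as the walk has steps. The main theorem of Das Sarma, Nanongkai, Pandurangan and Tetali~\cite[Theorem~2.5]{DNPT10} is that $\tilde O(\sqrt{\ell D})$ rounds are enough, with high probability, for a walk of length $\ell$ in a network of diameter $D$. (Here $\tilde O$ hides factors polylogarithmic in the number of nodes.)

In this paper we give a simpler proof. Instead of producing a walk and looking at where it ends, we let each node compute the probability that the walk would end there. This computation is deterministic and sends one number over each edge in each direction per round, so there is no congestion to analyze.

\subsection{Distributed Computing Model}

We use the CONGEST model~\cite{Peleg}, as in~\cite{DNPT10}. The network is a simple, connected, undirected, unweighted graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges and diameter $D$. We write $d(v)$ for the degree of $v$, and $u\sim v$ if $u$ and $v$ are adjacent. Nodes have distinct $O(\log n)$-bit IDs, and each initially knows its own ID and those of its neighbors. In every synchronous round a node may send $O(\log n)$ bits to each neighbor. Local computation and local random choices are free.

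We need three standard routines~\cite{Peleg}. A breadth-first search (BFS) tree can be grown to depth $r$ in $O(r)$ rounds. On a tree of depth $r$, broadcasting a message or computing all subtree sums of $O(\log n)$-bit integers takes $O(r)$ rounds. Collecting $k$ messages at the root (upcast) takes $O(k+r)$ rounds.

\subsection{Problem Statement, Motivation, and Related Work}

A source node $s$ is given an integer $\ell\ge1$. Let $p(v)$ be the probability that a simple random walk from $s$ is at $v$ after $\ell$ steps. The \emph{Single Random Walk} problem is to choose a node $v$ with probability exactly $p(v)$. In one version of the problem $v$ outputs the ID of $s$, and in the other $s$ outputs the ID of $v$. We require both.

Das Sarma, Nanongkai and Pandurangan~\cite{DNP09} solved the problem in $\tilde O(\ell^{2/3}D^{1/3})$ rounds by preparing many short walks in parallel and stitching some of them together. The $\tilde O(\sqrt{\ell D})$ bound refines this method. Its proof in~\cite{DNPT10} and in the journal version~\cite{DNPT13}, the simplest we know of, has four parts:
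\begin{enumerate}
\item a bound on the congestion caused by the short walks;
\item a high-probability bound on the number of visits to each node, which rests on a heat kernel estimate of Lyons~\cite{Lyons};
\item a stochastic domination argument showing that, when the short walks have random lengths, few of these visits are stitching points;
\item subroutines to draw an unused short walk and to make new ones when a node runs out.
\end{enumerate}
We keep only a single draw along a BFS tree, and the observation that for very large $\ell$ the source can afford to collect the whole graph.

The tools that we use instead are known. Carne~\cite{Carne} expressed the $\ell$-th power of a reversible transition matrix as a binomial average of its Chebyshev polynomials. Sachdeva and Vishnoi~\cite{SV} truncate this average to approximate the distribution of a walk with about $\sqrt\ell$ matrix-vector products. Our reflection rule is the Grover quantum walk, whose connection with Chebyshev polynomials goes back to Szegedy~\cite{Szegedy}; see also~\cite{AM}. The work closest to our argument is the quantum fast-forwarding of Apers and Sarlette~\cite{AS}, which combines such a walk with the truncated average. Our first phase is essentially their algorithm, with the amplitudes sent as ordinary messages.

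In networks, Sahai, Speranzon and Banaszuk~\cite{SSB} used the related wave equation to speed up clustering, and Molla and Pandurangan~\cite{MP} approximated $p$ with rounded messages in $\ell$ rounds. Making a sampler exact by a rare brute-force correction is also a known device; see, e.g., G\"obel et al.~\cite{GLMP}. Our contribution is the observation that these tools together solve the Single Random Walk problem exactly, with small messages. We prove all that we use from these papers.

\subsection{Our Results}

\begin{itemize}
\item \textbf{A Short Proof of the $\tilde O(\sqrt{\ell D})$ Bound.} We prove the guarantee of~\cite[Theorem~2.5]{DNPT10} with a different algorithm (Theorem~\ref{thm:main}). It works for every $\ell$ and every network in the above model, its output has exactly the distribution $p$, and it meets the time bound with probability at least $1-2/n$. Besides the tree routines, the only result we quote is Hoeffding's inequality~\cite{Hoeffding}: if $S_\ell$ is a sum of $\ell$ independent uniform $\pm1$ signs and $\lambda>0$, then
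\begin{equation}\label{eq:hoeffding}
\Pr(|S_\ell|>\lambda)\le 2e^{-\lambda^2/(2\ell)}.
\end{equation}

\item \textbf{A Better Dependence on the Diameter.} The time bound that we obtain is $O(\sqrt{\ell\log n})$ if the source knows $n$, and $O(\sqrt{\ell\log n}+\min\{\ell,D\})$ otherwise.
\end{itemize}

The second result is consistent with the $\Omega(\sqrt{\ell D}+D)$ lower bound of Nanongkai, Das Sarma and Pandurangan~\cite{NDP11}. That bound is proved on multigraphs in which parallel edges force the walk along a prescribed path, and this requires exponentially many edges in $\ell$. Subdividing them gives a simple graph with $\log n=\Omega(\ell)$, where our bound is no better than the trivial $O(\ell)$.

\section{A Sublinear Time Distributed Sampling Algorithm}\label{sec:algorithm}

\subsection{Description of the Algorithm}

Assume for now that $s$ knows $n$; Lemma~\ref{lem:count} below removes this assumption. Put
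\[
\lambda=\bigl\lceil\sqrt{12\,\ell\ln n}\,\bigr\rceil ,
\]
and let $[x]$ denote $x$ rounded toward zero to a multiple of $n^{-8}$. Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent uniform $\pm1$ signs, and let $c_t=\Pr(|S_\ell|=t)$. Any node that knows $\ell$ can compute these weights.

\paragraph{Algorithm {\sc Reflect-and-Sample}.}
If $\lambda>n^2$, take $q=0$ and go directly to Phase~3. Otherwise $s$ grows a BFS tree to depth $\lambda$ and broadcasts its ID, $n$ and $\ell$ on it. (Here $\ell\le\lambda^2\le n^4$, so $\ell$ fits in a message.)

\begin{description}
\item[Phase 1 (Reflect).] This phase has $\lambda$ rounds. In the first, $s$ sends $[1/d(s)]$ to each neighbor and all other nodes send $0$. In each later round, every node applies the following rule.
\begin{quote}
If the numbers just received from its $d$ neighbors are $a_1,\dots,a_d$, with mean $\bar a$, it sends $[2\bar a-a_i]$ back to the $i$-th neighbor.
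\end{quote}
Let $\hat w_t(v)$ be the sum of the numbers that $v$ receives in round $t$, and let $\hat w_0$ be the indicator function of $s$. Each node $v$ computes
\[
\hat p(v)=\sum_{t=0}^{\lambda}c_t\,\hat w_t(v),
\qquad
q(v)=\bigl[\max\{\hat p(v)-n^{-3},\,0\}\bigr].
\]

\item[Phase 2 (Sample).] Select at most one node, each $v$ with probability $q(v)$. If a node is selected, it is the destination and the algorithm stops.

\item[Phase 3 (Correct).] Otherwise $s$ collects all edges of $G$ and all values $q(v)$ by upcast on a spanning BFS tree. It computes $p$ locally, picks the destination $v$ with probability proportional to $p(v)-q(v)$, and broadcasts the IDs of $s$ and $v$.
\end{description}

A node sends $0$ by staying silent. A nonzero number travels at most one hop per round, so nodes outside the depth-$\lambda$ tree take no part in Phase~1 and have $\hat p(v)=q(v)=0$.

For an example without rounding, let $s$ be one of the three leaves of a star and let $\ell=2$. The center receives $(1,0,0)$ and returns $(-\frac13,\frac23,\frac23)$. Since $c_0=c_2=\frac12$, the leaves average the returned values with their values $(1,0,0)$ of $\hat w_0$, and each obtains $\frac13$.

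The next two lemmas are routine uses of BFS trees. Their proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:sample}
If $\sum_v q(v)\le1$, then Phase~2 can be carried out in $O(\lambda)$ rounds, with $s$ learning the outcome.
\end{lemma}

\begin{lemma}\label{lem:count}
In $O(\min\{\ell,D\})$ rounds, and deterministically, $s$ can either learn $n$ or learn that $\ell<4D$.
\end{lemma}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $G$ be a simple, connected, undirected, unweighted network and let $\ell\ge1$. If $s$ knows $n$, then {\sc Reflect-and-Sample} solves the Single Random Walk problem and, with probability at least $1-3/n^2$, finishes in $O(\sqrt{\ell\log n})$ rounds. If $s$ does not know $n$, then $O(\min\{\ell,D\})$ additional rounds suffice. In either case the problem is solved exactly, and in $\tilde O(\sqrt{\ell D})$ rounds with probability at least $1-2/n$.
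\end{theorem}

The proof uses two lemmas. Both come from the fact that reflecting numbers about their mean preserves their sum and their sum of squares:
\begin{equation}\label{eq:reflect}
\sum_{i=1}^d(2\bar a-a_i)=\sum_{i=1}^d a_i,
\qquad
\sum_{i=1}^d(2\bar a-a_i)^2=\sum_{i=1}^d a_i^2 .
\end{equation}
To check these, expand and use $\sum_i a_i=d\bar a$.

Consider the \emph{ideal process}, in which Phase~1 runs forever and nothing is rounded. Let $f_t(u,v)$ be the number sent from $u$ to $v$ in its round $t\ge1$. Let $w_t(v)=\sum_{u\sim v}f_t(u,v)$, and let $w_0=\hat w_0$. The first lemma is Carne's identity~\cite{Carne} in this notation.

\begin{lemma}\label{lem:carne}
$p=\sum_{t=0}^{\ell}c_t\,w_t$.
\end{lemma}

\begin{proof}
Let $(Pw)(u)=\sum_{v\sim u}w(v)/d(v)$, so that $p=P^\ell w_0$ and $w_1=Pw_0$. In round $t\ge1$, the numbers sent by $u$ add up to $w_{t-1}(u)$. This holds by definition for $t=1$, and by the first identity in~\eqref{eq:reflect} for $t>1$. Hence, for $t\ge1$,
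\[
w_{t+1}(u)=\sum_{v\sim u}\Bigl(\frac{2w_t(v)}{d(v)}-f_t(u,v)\Bigr)=2(Pw_t)(u)-w_{t-1}(u).
\]
Together with $w_1=Pw_0$, this says that
\[
Pw_{|j|}=\tfrac12\bigl(w_{|j-1|}+w_{|j+1|}\bigr)\qquad\text{for every integer } j.
\]
Putting $j=S_i$ and taking expectations gives $P\,\E[w_{|S_i|}]=\E[w_{|S_{i+1}|}]$. By induction, $P^\ell w_0=\E[w_{|S_\ell|}]$, which is the claim.
\end{proof}

The second lemma shows that rounding and stopping early lose very little.

\begin{lemma}\label{lem:error}
Suppose that $\lambda\le n^2$. Then every message in Phase~1 has $O(\log n)$ bits, and $p(v)-3n^{-3}\le q(v)\le p(v)$ for every node $v$.
\end{lemma}

\begin{proof}
View $f_t$ as a vector with $2m\le n^2$ coordinates, and let $\hat f_t$ be the vector of numbers actually sent in round $t\le\lambda$. Then
\[
f_{t+1}=Rf_t,\qquad \hat f_1=[f_1],\qquad \hat f_{t+1}=[R\hat f_t],
\]
where $R$ is the linear map that performs the reflection at every node. By the second identity in~\eqref{eq:reflect}, $R$ preserves the Euclidean norm. Since $\|f_1\|\le1$ and rounding toward zero cannot increase the norm, all $f_t$ and $\hat f_t$ have norm at most $1$. So each message is a multiple of $n^{-8}$ between $-1$ and $1$, and has $O(\log n)$ bits.

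Rounding moves a vector by at most $\sqrt{2m}\,n^{-8}\le n^{-7}$, and $R$ preserves distances. By the triangle inequality, $\|\hat f_t-f_t\|\le t\,n^{-7}\le n^{-5}$ for $t\le\lambda$. A node adds up fewer than $n$ coordinates, so
\[
|\hat w_t(v)-w_t(v)|\le n^{-4}\ \text{ for } t\le\lambda,
\qquad
|w_t(v)|\le n\ \text{ for all } t.
\]
Lemma~\ref{lem:carne}, inequality~\eqref{eq:hoeffding} and $n\ge2$ now give
\[
|\hat p(v)-p(v)|\le n^{-4}+n\Pr(|S_\ell|>\lambda)\le n^{-4}+2n^{-5}\le n^{-3}.
\]
As $p(v)\ge0$, the number $\max\{\hat p(v)-n^{-3},0\}$ lies between $p(v)-2n^{-3}$ and $p(v)$. Rounding it to $q(v)$ can only lower it, and by less than $n^{-8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $s$ knows $n$. If $\lambda>n^2$, then Phase~3 samples directly from $p$ in $O(m+n+D)=O(n^2)=O(\lambda)$ rounds.

Now let $\lambda\le n^2$, and put $\rho=1-\sum_v q(v)=\sum_v(p(v)-q(v))$. By Lemma~\ref{lem:error}, $0\le q\le p$ and $0\le\rho\le3/n^2$. Thus Phase~2 is well defined, and so is Phase~3, which is reached with probability $\rho$. If $\rho=0$ then $q=p$. Otherwise the destination is $v$ with probability
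\[
q(v)+\rho\cdot\frac{p(v)-q(v)}{\rho}=p(v).
\]
So the output is exact. With probability $1-\rho\ge1-3/n^2$ the algorithm stops after Phase~2, and by Lemmas~\ref{lem:error} and~\ref{lem:sample} it has then used $O(\lambda)=O(\sqrt{\ell\log n})$ rounds.

If $s$ does not know $n$, it first applies Lemma~\ref{lem:count}. If it learns $n$, it continues as above. If it learns that $\ell<4D$, it sends a token on an $\ell$-step random walk and has the ID of the last node returned along the same path, in $2\ell=O(\min\{\ell,D\})$ rounds. The last sentence of the theorem follows from $\min\{\ell,D\}\le\sqrt{\ell D}$ and $3/n^2\le2/n$.
\end{proof}

\section{Concluding Remarks}

On simple graphs, sampling the destination of a random walk needs neither stitching nor a factor of $\sqrt D$. Stitching does have further uses. In~\cite{DNPT10} it is extended to $k$ walks from different sources, and to telling every node its positions in the walk, which the random spanning tree application requires. These extensions are separate from the theorem proved here, and we do not reprove them. It would be interesting to know whether, on simple graphs, the nodes can also learn their positions in $\tilde O(\sqrt\ell+D)$ rounds.

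\appendix
\section{Omitted Proofs of Section~\ref{sec:algorithm}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
This is a variant of the tree sampling in~\cite{DNP09}. Give each node $v$ of the tree $n^8q(v)$ tickets. This is a nonnegative integer, and there are at most $n^8$ tickets in all. Number the tickets from $1$ in preorder, so that the tickets of each subtree form an interval. One upward pass computes the lengths of these intervals, and one downward pass computes their endpoints. Now $s$ broadcasts a uniformly random element of $\{1,\dots,n^8\}$. The holder of that ticket, if there is one, is selected and sends its ID up to $s$. Node $v$ is selected with probability $q(v)$, and each of the four passes takes $O(\lambda)$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For $r=1,2,4,\dots$, the source counts the nodes within distance $r$ of it, in $O(r)$ rounds. It stops as soon as the count equals the previous one or $r\ge\ell$. The count repeats once $r/2\ge D$, so the final $r$ is less than $\min\{2\ell,4D\}$. The total time is therefore $O(\min\{\ell,D\})$. If the count has repeated, it equals $n$ because $G$ is connected. Otherwise $\ell\le r<4D$.
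\end{proof}

\end{document}
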